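# Composition Is Not Free in Stochastic Minimax Optimization: Tight Bounds and a Sharp Bias Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth minimization, placing an expectation inside a nonlinear function does not change the order of the oracle complexity. Deng, Qiao and Mahdavi concluded that the same holds for minimax problems. We show that this fails once variance reduction is available.

Consider finding an $\epsilon$-stationary pair of a nonconvex-concave objective whose dual domain has diameter $D$. Let $\kappa=D/\epsilon$, and let $S$ be the optimal cost of smooth stochastic minimization. Without composition, the noise-dependent cost is $\tilde O(S)$. With composition it is $\tilde\Theta(\kappa S)$, even if the outer function is exact. The lower bound holds for all randomized algorithms and for bounded, smooth samples.

The cause is a sharp threshold for gradient bias. Errors of order $\epsilon/\sqrt\kappa$ allow polynomially many queries. Errors larger by any fixed power of $\kappa$ force $2^{\kappa^{\Omega(1)}}$ queries, although they may be far smaller than $\epsilon$. The penalty disappears if the outer function is concave in the dual variable at every inner value.

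## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y):=f\big(x,g(x),y\big),\qquad g(x)=\mathbb E\,g(x;\xi),\tag{1}$$

and its variants in which $g$ depends on $y$ or on both variables. Deng, Qiao and Mahdavi [1] organized these three scenarios and connected them to AUC maximization, robust meta-learning and domain adaptation. Their main message is that composition carries no asymptotic cost. Their evidence is that their upper bounds match those of familiar non-compositional methods. We compare the complexities of the problems themselves.

**Why one expects no cost.** Estimating $g$ to a small multiple of $\epsilon$ changes $\nabla F$ by a small multiple of $\epsilon$. Any stationary pair of the estimated objective is therefore $\epsilon$-stationary for $F$.

**What goes wrong.** The estimated objective need not be concave in $y$. We show that an error as small as $\epsilon^{3/2}$, up to logarithmic factors, can make its stationary pairs superpolynomially hard to find. An efficient algorithm must estimate $g$ much more accurately than the answer requires.

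Let $\sigma$ be the noise level and $\Delta$ the initial primal gap, and set

$$\kappa=\frac D\epsilon,\qquad S=\frac{\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}.$$

| Objective type | Concavity assumed for | Stochastic oracle calls | Source |
|---|---|---|---|
| Minimization | n/a | $\Theta(S)$ | [2, 3] |
| Minimax, no composition | $F(x,\cdot)$ | $\tilde O(S+\kappa^4\Delta/\epsilon^2)$ | Theorem 4 |
| Compositional minimax | every $f(x,z,\cdot)$ | $O(S)$ | Theorem 5 |
| Compositional minimax | $F(x,\cdot)$, as in [1] | $\tilde\Theta(\kappa S)$ | Theorems 1, 2 |

*Table 1. The last two rows also allow polynomially many exact evaluations of $f$ and $\nabla f$.*

**Contributions.**

- We determine the inner complexity of (1) up to logarithmic factors. For constant $D,\Delta,\sigma$ it is $\tilde\Theta(\epsilon^{-4})$ (Section 3).
- We locate the largest gradient bias under which nonconvex-concave problems remain tractable (Section 3).
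- We extend the bounds to the other placements of the composition. We also exhibit a gap between statistical and query-efficient solvability (Section 4).
- We show that the factor $\kappa$ is caused by composition, and give a condition that removes it (Section 5).

## 2 Related Works

**Compositional optimization.** The nonasymptotic theory begins with Wang, Fang and Liu [4]. Chen, Sun and Yin [5] matched the rate of stochastic gradient descent, and variance reduction attains $O(\epsilon^{-3})$ [6].

For minimax problems, [1] obtains $O(\epsilon^{-8})$ in the convex-nonconcave case under the stationarity measure used here. It also obtains $O(\epsilon^{-7})$ for Moreau stationarity in the nonconvex-concave case. Zhang, Wu and Zheng [7] reduce the number of inner evaluations of the basic method of [1] from $O(\epsilon^{-12})$ to $O(\epsilon^{-8})$. These works also allow outer noise. We take the outer function to be exact in order to isolate the cost of composition.

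**Nonconvex/nonconcave minimax optimization.** With exact gradients, nonconvex-concave stationary pairs cost $\tilde O(\epsilon^{-5/2})$ [8], and this is optimal for zero-respecting methods [9]. Recent stochastic lower bounds [10, 11] concern unbiased oracles and stationarity of the primal function. They do not compare compositional and non-compositional problems.

Exponential query lower bounds are known under joint constraints [12] and for nonconvex-nonconcave objectives on product domains [13]. Our hard objectives are strongly concave on product domains. Their hardness comes from a small bias alone.

**Techniques.** We use hidden chains of random directions as in [3, 14], and the dyadic indexing of Fenwick [15]. Hiding a weak slope under a small perturbation is related to lower bounds for approximately convex optimization [16]. The upper bounds combine regularized proximal steps [8] with recursive and nested variance reduction [2, 17].

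Multilevel Monte Carlo [18] nearly removes compositional bias, but its estimators need not be mean-square smooth. Our lower bound covers such methods.

## 3 Composition on Primal Variable

We normalize all smoothness constants to one and assume

$$\epsilon\le D\le1\le\sigma,\qquad \epsilon D\le\Delta\le1.$$

The symbol $\tilde O$ hides powers of $\log(2\sigma/\epsilon)$. Matrices carry the Frobenius norm.

**Assumption 1.** The set $\mathcal X$ is closed and convex, and $\mathcal Y$ is compact and convex with diameter at most $D$. The function $F$ is $1$-smooth and concave in $y$. For $\Phi=\max_yF(\cdot,y)$ and a given $x_0$, we have $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2.** The function $f(x,z,y)$ is $1$-smooth and $\|\nabla_zf\|\le1$. The pair $\mathsf g(x;\xi)=(g(x;\xi),\nabla g(x;\xi))$ is unbiased for $\mathsf g=(g,\nabla g)$, has variance at most $\sigma^2$, and satisfies

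$$\mathbb E\|\mathsf g(x;\xi)-\mathsf g(x';\xi)\|^2\le\|x-x'\|^2.$$

**Definition 1 (Convergence measure).** With $\mathcal P$ denoting projection, a pair $(x,y)$ is *$\epsilon$-stationary* if $\|\mathcal G(x,y)\|\le\epsilon$, where

$$\mathcal G(x,y)=\big(x-\mathcal P_{\mathcal X}(x-\nabla_xF),\ y-\mathcal P_{\mathcal Y}(y+\nabla_yF)\big).$$

This is the stationary gap of [1] with unit stepsizes.

Let $\xi_1,\xi_2,\dots$ be i.i.d. An *inner call* chooses $x\in\mathcal X$ and an index $i$, and returns $\mathsf g(x;\xi_i)$. Samples may be reused adaptively. An *outer call* returns $f$ and $\nabla f$ at any $(x,z,y)$ with $x\in\mathcal X$ and $y\in\mathcal Y$. Computation between calls is unrestricted.

**■ Lower bound.**

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every integer $n\ge C$ with $n^C\le\kappa$, there is a distribution on instances of dimension $\mathrm{poly}(\sigma/\epsilon)$ that satisfy Assumptions 1 and 2. On this distribution, any randomized algorithm making fewer than $2^n$ calls, at most $\kappa S/n^C$ of them inner, finds an $\epsilon$-stationary pair with probability at most $2^{-n}$.*

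*In these instances every $g(\cdot;\xi)$ is $\sigma$-bounded, $1$-Lipschitz and $1$-smooth. Moreover, $F(x,\cdot)$ is $(n^C\kappa)^{-1}$-strongly concave.*

Appendix A contains the proof. Suppose $\kappa$ exceeds a suitable power of $\log(2\sigma/\epsilon)$. Taking $n$ of order $\log^2(2\sigma/\epsilon)$ then shows that $\tilde\Omega(\kappa S)$ inner calls are needed under any polynomial budget of outer calls. That budget may depend on the dimension.

**■ Upper bound.** Fix $y_0\in\mathcal Y$ and a small absolute constant $c>0$, and put

$$\mu=\frac1{4\kappa},\qquad r=\frac\epsilon{10},\qquad\delta=\frac{c\,\epsilon}{\sqrt\kappa}.$$

> **Algorithm 1: ProxStep$(H,\bar x)$.** Use gradient estimates of error at most $\delta$ for
> $$\mathcal L(x,y)=H(x,y)+\|x-\bar x\|^2-\tfrac\mu2\|y-y_0\|^2,\qquad x\in\mathcal X\cap B(\bar x,r),\quad y\in\mathcal Y.$$
> 1. Start at $y=y_0$ and repeat $\Theta(\kappa\log2\kappa)$ times:
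>    - compute $\hat x$ by $\Theta(\log2\kappa)$ projected gradient steps of size $1/3$ on $\mathcal L(\cdot,y)$;
>    - take one projected ascent step of size $1/4$ on $\mathcal L(\hat x,\cdot)$.
> 2. Recompute $\hat x$ for the final $y$.
> 3. If $\|\hat x-\bar x\|\le0.8r$, stop and output $(\hat x,y)$. Otherwise $\hat x$ is the next center.

**Theorem 2.** *Under Assumptions 1 and 2, iterating Algorithm 1 with a dyadic tracker for $\mathsf g$ finds an $\epsilon$-stationary pair with probability at least $2/3$. It uses $\tilde O(\kappa S)$ inner calls and $\tilde O(\kappa\Delta/\epsilon^2)$ outer calls.*

The proof is in Appendix B.2.

**■ The bias threshold.** Both bounds come from a deterministic phenomenon.

**Theorem 3.** *Let Assumption 1 hold, and suppose an oracle returns $F$ and $\nabla F$ with error at most $\delta'$.*

*(a) If $\delta'\le c\,\epsilon/\sqrt\kappa$, then $\tilde O(\kappa\Delta/\epsilon^2)$ queries suffice to find an $\epsilon$-stationary pair.*

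*(b) Let $n,C$ be as in Theorem 1. If $\delta'\ge n^C\epsilon/\sqrt\kappa$, every randomized algorithm with success probability above $2^{-n}$ needs at least $2^n$ queries, already in dimension $\mathrm{poly}(\kappa)$.*

The two parts are proved in Appendices B.1 and A.5. For $D=\Delta=1$, bias $c\,\epsilon^{3/2}$ is harmless, while bias $\epsilon^{1.49}$ forces $2^{\epsilon^{-\Omega(1)}}$ queries. In contrast, gradient descent for minimization tolerates bias proportional to $\epsilon$.

## 4 Composition on Dual Variable and on Both Variables

Definition 1 is unchanged if we negate $F$ and exchange the players. Hence Theorems 1–3 also hold for convex-nonconcave objectives with composition on the dual variable, where $D$ now bounds the domain of the convex player.

**Corollary 1.** *Let $\kappa$ exceed a suitable power of $\log(2\sigma/\epsilon)$.*

*(a) Suppose $g=g(x,y)$, with Assumption 2 imposed in both variables. Then $\tilde\Omega(\kappa S)$ calls are necessary, and $\tilde O(\kappa S+\kappa^4\Delta/\epsilon^2)$ suffice.*

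*(b) Suppose $g(x;\xi)=\xi$, so that only a mean is unknown. With unlimited outer calls, $O(\sigma^2/\epsilon^2)$ samples suffice. With polynomially many outer calls, the sample complexity is $\tilde\Theta(\kappa\sigma^2/\epsilon^2)$.*

The proof is in Appendix B.2. Part (b) applies wherever the composition is placed. For constant $D$ and $\sigma$, it is a gap of $\epsilon^{-2}$ against $\epsilon^{-3}$.

## 5 Faster Rates

**■ Non-compositional setting.**

**Theorem 4.** *Let Assumption 1 hold. Suppose an unbiased oracle $\nabla F(x,y;\xi)$ has variance at most $\sigma^2$ and is $1$-Lipschitz in mean square. Then $\tilde O(S+\kappa^4\Delta/\epsilon^2)$ calls find an $\epsilon$-stationary pair with probability at least $2/3$.*

The proof is in Appendix B.3. Individual samples need not be concave, so Theorems 1 and 4 make the same assumption on $F$.

Together they show that composition costs the full factor $\tilde\Theta(\kappa)$ whenever $\kappa^4\Delta/\epsilon^2\le S$. For example, if $D=\Delta=1$ and $\sigma\ge\epsilon^{-2}$, the two costs are $\tilde O(\sigma^2\epsilon^{-2})$ and $\tilde\Theta(\sigma^2\epsilon^{-3})$. The reason is that a non-compositional tracking error can be treated as a linear term, which preserves concavity.

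**■ Concave outer function.**

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $f(x,z,\cdot)$ be concave for every $(x,z)$. Then $O(S)$ inner calls and polynomially many outer calls find an $\epsilon$-stationary pair with probability at least $2/3$.*

The proof is in Appendix B.4. The extra concavity holds when the dual variable enters linearly, as in robust meta-learning. For constant $D,\Delta,\sigma$, it lowers the inner complexity from $\tilde\Theta(\epsilon^{-4})$ to $O(\epsilon^{-3})$.

## 6 Conclusion

Under the concavity assumption of [1], composition multiplies the noise-dependent cost of finding a stationary pair by $\kappa$, up to logarithmic factors. We do not claim a separation for Moreau stationarity, or in regimes where the noise-free term of Theorem 4 exceeds $\kappa S$. The hard instance uses one unconstrained scalar variable for the nonconvex player. Its logarithmic factors have not been optimized.

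---

**Organization.** Appendix A proves the lower bounds and Appendix B proves the upper bounds.

## A Proof of the Lower Bounds

**Proof sketch.** We build a *lock* with $N=2^n$ hidden directions, arranged as a binary counter. Every stationary pair must involve the last direction.

The exact dual gradient exposes that direction with a weak slope of order $1/R$, where $R^2\approx\kappa$. A mask removes the weak slopes and leaves only a route that reveals one direction per query.

Such slopes are too weak to be constrained by dual stationarity. We therefore give the minimizer variables $(u,\omega)$ that can imitate dual motion, so that primal stationarity constrains them.

Finally, the outer function lifts the mask only near the true inner value, and we place $K$ locks in series.

### A.1 Construction

Let $n$ be large, and set $N=2^n$, $\mu_0=n^{-5}$, $\rho=n^5$ and $\theta=n^{-C_0}$, where $C_0$ is a large constant. The letter $E$ denotes quantities bounded by $n^{O(1)}$ with an exponent **independent of $C_0$**. Thus $E\theta$ can be made smaller than any fixed negative power of $n$.

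The remaining parameters are $R\ge1/\theta$, $K\ge1$, $\sigma_0\ge1$, a dimension $m$, and $\ell=C_1\sigma_0$ for a large constant $C_1\ge12$.

**Scalar functions.** Each of the following has a Lipschitz derivative.

- $\psi(t)$ equals $0$ for $t\le0$, $\sin^2(\pi t/2)$ on $[0,1]$, and $1$ for $t\ge1$. It satisfies $0\le\psi'\le\pi\sqrt\psi$.
- $\varphi(t)=\frac12+\frac1\pi\arctan t$. It satisfies $|t|\varphi'(t)\le\varphi(t)\le1$.
- $\chi(b)=(1-b/2)_+^2$ for $b\ge0$, and $\chi'(b)=-(1+b/n^7)_+$ for $b\le0$. It is nonincreasing, with $0\le\chi\le n^7$, $|\chi'|\le1$ and $\chi''\ge-n^{-7}$.
- $\mathrm{cl}$ is smooth, equals the identity on $[-1,1]$, and has zero derivative outside $[-2,2]$.

**Variables.** The primal variable is $x=(v,u,\omega,x^1,\dots,x^K)$, with $x_0=0$. Here $\omega\in\mathbb R$, while $v,u,x^k$ lie in centered balls of $\mathbb R^m$ with radii $\rho$, $R$ and $2\ell+2$, respectively. The dual variable $y=(y_1,y_2)\in\mathbb R^m\times\mathbb R^2$ lies in the centered ball of radius $2R^2$. Define

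$$\mathbf c(\omega)=R\big(\cos\tfrac\omega R,\sin\tfrac\omega R\big),\qquad d=(d_1,d_2)=\frac yR-(u,\mathbf c(\omega)),\qquad\bar u=\frac uR,$$

$$\beta=\langle\mathbf c'(\omega),d_2\rangle,\qquad\alpha=\frac{2(\langle\bar u,d_1\rangle+\beta)}{R(1+\|\bar u\|^2)},\qquad w=d_1-\alpha u.$$

**Locks.** Draw all $e_{k,t}$ and $p_k$, for $k\le K$ and $t\le N$, independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put

$$\zeta_k=\langle e_{k,N},x^k\rangle,\qquad \iota_k(z)=\psi(8\|Rz-p_k\|^2-1).$$

The mask $\iota_k$ vanishes near $z=p_k/R$ and equals $1$ when $\|Rz-p_k\|\ge1/2$.

To define lock $k$, drop the index $k$. Let $a_s=\langle e_s,v\rangle$ for $s<N$, and $a_N=\zeta_k$. Set $A_0=\gamma_1=1$, and otherwise

$$A_s=\psi(a_s-2),\qquad\gamma_t=\psi\Big(\sum_{t-1\le s<N}\psi(a_s-1)\Big).$$

Let

$$b_t=\langle e_t,w\rangle+(1+\alpha)(1-\gamma_t)\,\theta\,\mathrm{cl}\Big(\frac{\langle e_t,u\rangle}\theta\Big)-\frac{\iota(z)}{R^2}\,\mathrm{cl}\big(R\langle e_t,y_1\rangle\big),\qquad P_t=\chi(b_t).\tag{2}$$

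Write $2^{\nu(s)}$ for the largest power of two dividing $s$. Put $s^\pm=s\pm2^{\nu(s)}$ for $s<N$, and $N^-=0$, $N^+=\infty$, $P_\infty=1$. The lock is

$$Q=\sum_{s=1}^NA_{s^-}W_s,\qquad W_s=P_{s^+}\varphi(a_s)+P_s\big(2-\varphi(a_s)\big)\ge0.\tag{3}$$

Equivalently, $Q=\varphi(a_N)+\sum_tG_tP_t$, where

$$G_t=A_{t^-}(2-\varphi(a_t))+\sum_{s:\,s^+=t}A_{s^-}\varphi(a_s)\in[0,n+2].$$

**The instance.** With the convention $\zeta_0=+\infty$, let

$$\Omega_k=\psi(\zeta_{k-1}-\ell)\Big[1-\psi\Big(\sum_{k\le j<K}\psi(\zeta_j-2)\Big)\Big],$$

$$\Theta_k=\psi\Big(\frac{4\zeta_{k-1}}\ell-3\Big)\Big[1-\psi\Big(\sum_{k\le j<K}\psi\big(\tfrac{4\zeta_j}\ell-1\big)\Big)\Big].$$

For a number $\Lambda\le E$ fixed below, define

$$f^0(x,z,y)=-\sum_k\Omega_kQ_k-\Lambda\sum_{k<K}\int_0^{\zeta_k}\psi(|t|-1)\,dt-\frac{\mu_0}2\|d\|^2,$$

$$g^0(x;\xi)=\sigma_0\sum_k\Theta_k\,\xi^{(k)}.$$

The vectors $\xi^{(k)}\in\{\pm m^{-1/2}\}^m$ are independent, have independent coordinates, and have means $p_k/(\sigma_0R)$.

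Near any point, at most one $\Omega_k$ and at most one $\Theta_k$ are not identically zero. Indeed, wherever the first factor for index $k$ starts to be nonzero, the bracket vanishes for all smaller indices.

If $\Omega_k\ne0$, then $\zeta_{k-1}>\ell$ and $\zeta_j<3\le\ell/4$ for $k\le j<K$. Hence $\Theta_k=1$ and $g^0(x)=p_k/R$. Therefore **the true objective $F^0(x,y)=f^0(x,g^0(x),y)$ is obtained by setting every $\iota_k$ to zero.** Let $\tilde F^0$ be the function obtained by setting every $\iota_k$ to one.

### A.2 Regularity

Let $\mathcal E$ be the event that any two distinct vectors $e_{k,t}$ have inner product at most $\theta$ in absolute value. Sections A.2 and A.3 assume $\mathcal E$.

**Lemma 1.** *The following hold uniformly in $R,K,\ell,m$.*

*(a) Each lock satisfies $0\le Q\le E$, $\|\nabla Q\|\le E$ and $\|\nabla_{y,z}Q\|\le E/R$.*

*(b) The functions $f^0$ and $F^0$ are $L_0$-smooth for some $1\le L_0=n^{O(1)}$.*

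*(c) The function $F^0(x,\cdot)$ is $\mu_0/(2R^2)$-strongly concave.*

*(d) We have $|\tilde F^0-F^0|+\|\nabla\tilde F^0-\nabla F^0\|\le E/R$.*

*(e) The initial primal gap of $F^0$ is at most $E(1+(K-1)\ell)$.*

*(f) Every $g^0(\cdot;\xi)$ has norm at most $\sigma_0$. Its Jacobian has norm $O(\sigma_0/\ell)$ and Lipschitz constant $O(\sigma_0/\ell^2)$.*

*Proof.* By Gershgorin's theorem, every set $I$ of at most $1/\theta$ indices satisfies

$$\sum_{s\in I}\langle e_s,q\rangle^2\le2\|q\|^2\quad\text{for all }q.\tag{4}$$

Thus at most $2\rho^2$ indices $s<N$ have $a_s\ge1$. Each index equals $s^-$ for at most $n+1$ values of $s$. Near any point, (3) therefore has only $O(n\rho^2)$ summands that are not identically zero. We call these summands, and the indices occurring in them, *live*.

The quantities $\alpha$, $w/R$ and $\|d\|^2/R^2$ are smooth functions of $(u/R,\omega/R,y/R^2)$. On the domain, these functions and their first two derivatives are $O(1)$. The last term of (2) is $R^{-2}$ times a function of $(Rz,Ry)$ with the same property.

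It follows that the first derivatives of $b_t$ are $O(1)$ in $(u,\omega)$, $O(1/R)$ in $(y,z)$, and at most $E\theta$ in $v$. Its second derivatives are at most $E/\theta$. Summing over live terms proves (a) and bounds the second derivatives of $Q$.

The mask changes $b_t$ by $O(R^{-2})$ and $\nabla b_t$ by $O(1/R)$. This proves (d).

A sum $\Sigma=\sum_j\psi(t_j)$ has $\|\nabla\Sigma\|^2\le\pi^2\Sigma$ and a bounded diagonal Hessian. Also, $\psi(\Sigma)$ is constant for $\Sigma\ge1$. Hence the first two derivatives of $\Omega_k$ are $O(1)$, and those of $\Theta_k$ are $O(1/\ell)$ and $O(1/\ell^2)$. This gives (f). It also lets us fix

$$\Lambda\ge1+\sup\Big\|\nabla\sum_k\Omega_kQ_k\Big\|,\qquad \Lambda\le E,$$

independently of the random vectors. The integral term is separable, so (b) follows.

For (c), note that $b_t$ is affine in $y$ when $\iota=0$. Along a unit direction in $y$, we have $\|\dot w\|=O(1/R)$ and $|\dot\alpha|=O(R^{-2})$. By (4), $\sum_{t\text{ live}}\dot b_t^2=O(R^{-2})$. Thus, almost everywhere,

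$$\ddot F^0=-\sum_k\Omega_k\sum_tG_t\chi''(b_t)\dot b_t^2-\frac{\mu_0}{R^2}\le\frac{O(n^{-6})-n^{-5}}{R^2}\le-\frac{\mu_0}{2R^2}.$$

For (e), we have $F^0(0,\cdot)\le0$. At any $x$, the feasible choice $y=R(u,\mathbf c(\omega))$ gives $F^0\ge-E-\Lambda(K-1)(2\ell+2)$. ∎

### A.3 Stationary pairs must open the last lock

Call $(x,y)$ a *$\theta$-KKT pair* if $(-\nabla_xF^0,\nabla_yF^0)$ is within distance $\theta$ of the normal cone of $\mathcal X\times\mathcal Y$ at $(x,y)$.

**Lemma 2.** *Every $\theta$-KKT pair has $|\zeta_K|>2$.*

*Proof.* Suppose $|\zeta_K|\le2$.

**Step 1: one lock is active.** The gradient in $x^j$ is parallel to $e_{j,N}$. If $\zeta_j\le\ell+1$ and $x^j$ is on the boundary of its ball, the angle between $x^j$ and $e_{j,N}$ is at least $60^\circ$. The KKT condition therefore gives

$$\partial_{\zeta_j}F^0\ge-2\theta\qquad\text{whenever }\zeta_j\le\ell+1.\tag{5}$$

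For $j<K$ with $|\zeta_j|\ge2$, the choice of $\Lambda$ gives $\partial_{\zeta_j}F^0\le-1$. So every $j<K$ has either $|\zeta_j|<2$ or $\zeta_j>\ell+1$.

Let $k-1\ge0$ be the last index of the second kind. Then $\Omega_k=1$, all other $\Omega_j$ vanish, and all $\nabla\Omega_j$ vanish. From now on we work in lock $k$.

We have $|\zeta_k|\le2$ and $\partial_{\zeta_k}F^0\le-(1-P_N)\varphi'(\zeta_k)$. By (5),

$$P_N\ge1-10\pi\theta.\tag{6}$$

**Step 2: the dual variable is near its center.** The direction $-d$ is feasible for $y$, since $y-Rd=R(u,\mathbf c(\omega))\in\mathcal Y$. Lemma 1(a) gives $\mu_0\|d\|/R\le\theta+E/R$. Hence

$$\varrho:=\|d\|/R\le E\theta,\qquad|\alpha|=O(\varrho).$$

**Step 3: if $\gamma_t=1$, then**

$$P_t\le2\quad\text{and}\quad G_tP_t\le12\mu_0.\tag{7}$$

Put $h=2\langle e_t,\bar u\rangle/(1+\|\bar u\|^2)$ and differentiate along

$$\dot u=e_t-h\bar u,\qquad\dot\omega=-h.$$

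This direction has unit length, and $\langle\dot u,u\rangle=0$ when $\|u\|=R$. Therefore $|\dot F^0|\le\theta$. Direct computation gives

$$\big(\langle\bar u,d_1\rangle+\beta\big)^{\boldsymbol\cdot}=-\langle e_t,\bar u\rangle+h\|\bar u\|^2+h+O(\varrho)=\langle e_t,\bar u\rangle+O(\varrho).$$

Consequently $R\dot\alpha=h+O(\varrho)$, and

$$\dot w=-(1+\alpha)\dot u-R\dot\alpha\,\bar u=-e_t+O(\varrho).$$

The middle term of (2) vanishes for the index $t$. For $s\ne t$ its derivative is $O(\theta)$. To see this, note that $\mathrm{cl}'\ne0$ forces $|\langle e_s,u\rangle|\le2\theta$, and then $\langle e_s,\dot u\rangle=O(\theta)$. Hence

$$\dot b_s=-\mathbf 1[s=t]+O(E\theta).$$

The derivative of $-\frac{\mu_0}2\|d\|^2$ is

$$\mu_0\big(\langle d_1,\dot u\rangle+\beta\dot\omega\big)=\mu_0\langle e_t,w\rangle=\mu_0b_t.$$

Summing over live indices yields

$$\big|\mu_0b_t-G_t|\chi'(b_t)|\big|\le E\theta\le\mu_0.$$

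Thus $b_t\ge-1$, so $P_t\le2$. If $b_t\ge2$, then $P_t=0$. Otherwise $G_t|\chi'(b_t)|\le3\mu_0$, and $\chi\le4|\chi'|$ on $[-1,2]$. This proves (7).

**Step 4: the constraint on $v$ has a small multiplier.** There is $\lambda\ge0$ with $\|\nabla_vQ-\lambda v\|\le\theta$, where $\lambda=0$ unless $\|v\|=\rho$. Let $\partial_sQ$ denote the derivative of (3) in $a_s$ with all $b_t$ held fixed. The dependence of $b$ on $v$ contributes at most $E\theta$ to $\nabla_vQ$. By near-orthogonality,

$$\partial_sQ\le\lambda a_s+E\theta\quad(s<N),\qquad\lambda\rho^2\le\sum_{s<N}a_s\partial_sQ+E\theta.\tag{8}$$

The bounds on $\psi'$ and $\varphi'$ show that the $s$-th summand of (3) contributes at most

$$3\pi\sqrt{A_{s^-}}\,W_s+A_{s^-}W_s\le11\sqrt{A_{s^-}}\,W_s$$

to the sum in (8).

Let $t_*$ be the largest $s<N$ with $a_s\ge2$, or $0$ if there is none. Then $\gamma_t=1$ for all $t\le t_*+1$. There are two kinds of contributing summands.

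- If $s^+\le t_*+1$, then (7) gives $W_s\le4$ and $A_{s^-}W_s\le G_sP_s+G_{s^+}P_{s^+}\le24\mu_0$. There are $O(n\rho^2)$ such summands, each contributing $O(\sqrt{\mu_0})$.
- Every other summand with $A_{s^-}>0$ has $t_*\in[s^-,s^+)$. For fixed $\nu(s)$ these intervals are disjoint. So there are at most $n+1$ such summands, each contributing $O(n^7)$.

It follows that

$$\lambda=O\big(n\sqrt{\mu_0}+n^8/\rho^2\big)+E\theta=O(n^{-3/2}).$$

**Step 5: bisection.** Suppose $s<N$, $A_{s^-}=1$ and $a_s\le3$. Since $A_s$ is nondecreasing and every $W_{s'}\ge0$, we have $\partial_sQ\ge(P_{s^+}-P_s)\varphi'(a_s)$.

Now apply (8). For $a_s\le0$, use $\varphi'(a_s)\ge1/E$. For $0\le a_s\le3$, use $\varphi'(a_s)\ge1/(10\pi)$. In both cases,

$$P_s\ge P_{s^+}-\frac1{4n}.\tag{9}$$

Start with the interval $(i,j)=(0,N)$. While $j-i>1$, its midpoint $s$ has $s^-=i$ and $s^+=j$. Replace $i$ by $s$ if $a_s\ge3$, and replace $j$ by $s$ otherwise.

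Throughout this process $A_i=A_{j^-}=1$, and (9) applies at every change of $j$. After $n$ steps we have $j=i+1\le t_*+1$ and $G_j\ge1$. By (6) and (9), $P_j\ge1/2$. This contradicts (7). ∎

### A.4 Opening the locks is expensive

**Lemma 3.** *Let $M=\lfloor\sigma_0^2R^2/8\rfloor$, and let $m$ be a sufficiently large polynomial in $R,\ell,K$. Conditionally on $\mathcal E$, an algorithm making fewer than $N$ calls, and fewer than $KM$ inner calls, outputs a point with $|\zeta_K|\ge1$ with probability at most $2^{-n}$.*

*For $K=1$, the same holds for any algorithm making fewer than $N$ queries to $\tilde F^0$ and $\nabla\tilde F^0$.*

*Proof.* Fix the algorithm's random seed, and do not yet condition on $\mathcal E$. We simulate its oracles in phases.

- At the start of phase $k$, all vectors and sample components belonging to earlier locks are published.
- After the $t$-th query of phase $k$ is chosen, we publish $e_{k,t}$. For an inner call with index $i$, we also publish $\xi_i^{(k)}$.
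- We answer using the formulas of Section A.1, with every unpublished vector $e$ replaced by zero and with $\iota_k\equiv1$.
- The phase ends after $M$ inner calls.

The answers use only published data. Under the stated budgets, $e_{K,N}$ is never published.

Call a query, or the final output, *lucky* in either of two cases:

1. One of $v,u,y_1,x^1,\dots,x^K$ has inner product at least $1/R$ in absolute value with a still unpublished vector $e$.
2. It is an outer query in phase $k$ with $\|Rz-p_k\|\le1/2$.

We claim that the simulation is exact until the first lucky query. Consider the $t$-th query of phase $k$, and suppose it is not lucky.

Near this query, $|\zeta_j|<1$ for $j\ge k$. Thus $\Omega_j=\Theta_j=0$ for $j>k$, and the remaining gates and the integral term do not depend on these $\zeta_j$. This settles inner calls.

For an outer call we also have $\iota_k=1$ locally. For every $s>t$ we have $\gamma_s=0$, and both functions $\mathrm{cl}$ in (2) act as the identity. Since $w=y_1/R-(1+\alpha)u$, it follows that

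$$b_s=0,\qquad P_s=1,\qquad W_s=2\qquad(s>t).$$

Also $A_s=\psi(a_s-1)=0$ for $s\ge t$. So $Q_k$ is locally unchanged when the vectors $e_s$ with $s>t$ are replaced by zero. This proves the claim.

In the simulation, each query is independent of the unpublished vectors $e$. Its components in $\mathbb R^m$ have norm $O(R^2+\ell)$. Hoeffding's inequality bounds the total probability of the first kind of luck by

$$O(K^2N^2)\exp\Big(-\Omega\Big(\frac m{R^2(R^2+\ell)^2}\Big)\Big).$$

For the second kind, fix $k$. Until phase $k$ ends, the simulation depends on $p_k$ only through at most $M$ independent copies of $\xi^{(k)}$.

First replace these copies by uniform sign vectors, so that the queries become independent of $p_k$. The event $\|Rz-p_k\|\le1/2$ implies $\langle z/\|z\|,p_k\rangle\ge\sqrt3/2$. The probability that some query achieves it is then at most $Ne^{-3m/8}$.

The likelihood ratio of the true samples to the uniform ones has second moment

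$$\big(1+(\sigma_0R)^{-2}\big)^{mM}\le e^{m/8}.$$

By Cauchy–Schwarz, the true probability is at most $\sqrt N e^{-m/8}$.

For polynomially large $m$, the total probability of luck is at most $2^{-n-1}$, and Hoeffding's inequality gives $\Pr(\mathcal E)\ge1/2$. An output with $|\zeta_K|\ge1$ is lucky, which proves the first statement. The same simulation, with no inner calls, proves the second. ∎

### A.5 Proof of Theorems 1 and 3(b)

Set

$$\tau=\frac{2\epsilon L_0}\theta,\qquad R=\sqrt{\frac D{4\tau}},\qquad\sigma_0=\frac\sigma{2\tau},\qquad K=1+\Big\lfloor\frac\Delta{n^{C_2}\sigma\epsilon}\Big\rfloor.$$

Dilate the domains by $\tau$, and let

$$f(x,z,y)=\frac{\tau^2}{L_0}f^0\Big(\frac x\tau,\frac z\tau,\frac y\tau\Big),\qquad g(x;\xi)=\tau g^0\Big(\frac x\tau;\xi\Big).$$

We choose the constant $C_2$ large, and then $C$ larger. Since $\kappa\ge n^C$, we have $R\ge1/\theta$ and $\sigma_0\ge1$.

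We check the assumptions using Lemma 1.

- The dual diameter is $D$, both $f$ and $F$ are $1$-smooth, and $\|\nabla_zf\|\le1$.
- The function $F(x,\cdot)$ is $(n^C\kappa)^{-1}$-strongly concave.
- Each $g(\cdot;\xi)$ has norm at most $\sigma/2$. Its Jacobian has norm $O(1/C_1)$ and Lipschitz constant $O(1/(C_1^2\sigma))$. For large $C_1$, Assumption 2 follows.
- The primal gap is at most $n^{O(1)}(\epsilon^2+(K-1)\sigma\epsilon)\le\Delta$, where we used $\Delta\ge\kappa\epsilon^2$.

Now let $(x,y)$ be $\epsilon$-stationary. Its image under one projected descent-ascent step lies within distance $\epsilon\le\tau$. By the projection condition and $1$-smoothness, that image has KKT residual at most $2\epsilon$. In unscaled coordinates it is a $\theta$-KKT pair. Lemma 2 then shows that the original pair has $|\zeta_K|>1$.

Finally,

$$KM\ge n^{-O(1)}\Big(1+\frac\Delta{\sigma\epsilon}\Big)\frac{\kappa\sigma^2}{\epsilon^2}=n^{-O(1)}\kappa S.$$

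Lemma 3 proves Theorem 1.

For Theorem 3(b), take $K=1$ and $\sigma_0=1$, and answer queries with the rescaled $\tilde F^0$. By Lemma 1(d), the error is at most $E\tau/R\le n^C\epsilon/\sqrt\kappa$. The second statement of Lemma 3 applies. ∎

## B Proof of the Upper Bounds

### B.1 The proximal step and Theorem 3(a)

Let $V_H(\bar x)=\min_x\max_y\mathcal L(x,y)$ be the value of the subproblem in Algorithm 1.

**Lemma 4.** *Let $H$ be $1$-smooth and concave in $y$. Algorithm 1 either outputs an $(\epsilon/2)$-stationary pair of $H$, or returns $\hat x$ with $V_H(\hat x)\le V_H(\bar x)-r^2/3$.*

*Proof.* The function $\mathcal L(\cdot,y)$ is $1$-strongly convex and $3$-smooth. Its minimizer $x(y)$ is $1$-Lipschitz, and $q(y)=\mathcal L(x(y),y)$ is $2$-smooth and $\mu$-strongly concave.

The inner iteration contracts by $2/3$ and adds error at most $\delta/3$ per step. Hence $\|\hat x-x(y)\|\le2\delta$, and the ascent step uses $\nabla q$ with error at most $3\delta$. Smoothness and Young's inequality give, for every $y'\in\mathcal Y$,

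$$q(y^+)\ge q(y')-3\|y'-y\|^2-5\delta^2.$$

Let $(x^*,y^*)$ be the saddle point, and write $\Gamma=q(y^*)-q(y)$. Taking $y'=y^*$ shows that $\Gamma\le3D^2+5\delta^2$ after one step. Taking $y'=y+\frac\mu{12}(y^*-y)$ gives

$$\Gamma^+\le(1-\mu/24)\Gamma+5\delta^2.$$

At termination, therefore, $\Gamma=O(\delta^2/\mu)=O(c^2\epsilon^2)$. Since

$$\tfrac12\|x(y)-x^*\|^2\le\mathcal L(x^*,y)-q(y)\le\Gamma,$$

both $x(y)$ and $x^*$ are within $r/10$ of $\hat x$.

Suppose the algorithm stops. Then $x(y)$ is interior to $B(\bar x,r)$. At $(x(y),y)$, the primal part of $\mathcal G$ for $H$ is at most $2r$, and the dual part is at most $2\sqrt\Gamma+\mu D$. Since $\mathcal G$ is $3$-Lipschitz,

$$\|\mathcal G(\hat x,y)\|\le\epsilon/5+\epsilon/4+O(c\epsilon)\le\epsilon/2.$$

Otherwise $\|x^*-\bar x\|\ge0.7r$. Using $x^*$ as a candidate in the subproblem centered at $\hat x$ gives

$$V_H(\hat x)\le V_H(\bar x)-0.49r^2+0.01r^2.\qquad∎$$

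We have $\inf\Phi-\epsilon D\le V_F\le\Phi$. Hence the iteration with $H=F$ stops within $T=O(\Delta/\epsilon^2)$ steps, each using $\tilde O(\kappa)$ gradients. This proves Theorem 3(a). ∎

### B.2 Proof of Theorem 2 and Corollary 1

We use the following robust mean estimate [19]. For a Euclidean random vector of variance at most $s^2$, $O((1+s^2/a^2)\log(1/p))$ samples give error at most $a$ with probability $1-p$. Our algorithms form polynomially many estimates. At a logarithmic cost, we may therefore assume that all of them succeed.

**The dyadic tracker.** Let $x_t$ be the successive centers, and let $J=\lceil\log_2(\sigma/r)\rceil$. Fix accuracies $\delta_0,\dots,\delta_J$.

- If $2^J$ divides $t$, estimate $\mathsf g(x_t)$ afresh to accuracy $\delta_J$.
- Otherwise let $j=\nu(t)$. Estimate $\mathsf g(x_t)-\mathsf g(x_{t-2^j})$ to accuracy $\delta_j$, and add it to the estimate from time $t-2^j$.

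The tracking error is at most $\sum_j\delta_j$. An estimate at level $j$ uses samples of variance at most $4^jr^2$. The cost of $T$ steps is therefore

$$\tilde O\Big(\frac{\sigma^2}{\delta_J^2}+\sum_{j=0}^J\frac T{2^j}\Big(1+\frac{4^jr^2}{\delta_j^2}\Big)\Big).\tag{10}$$

**Theorem 2.** Take $\delta_j=\delta/(8(J+1))$. Then (10) is $\tilde O(\kappa S)$.

For each gradient query at $x\in B(x_t,r)$, also estimate $\mathsf g(x)-\mathsf g(x_t)$ to accuracy $\delta/8$. This costs $\tilde O(\kappa)$ calls. Substituting the resulting estimate of $\mathsf g(x)$ into

$$\nabla F=\big(\nabla_xf+\nabla g^\top\nabla_zf,\ \nabla_yf\big)$$

gives error at most $(\sqrt2+1)\delta/4\le\delta$. So Section B.1 applies. The additional cost is $\tilde O(\kappa^2T)\le\tilde O(\kappa S)$, because $\kappa\le\sigma/\epsilon$. ∎

**Corollary 1(a).** The lower bound is Theorem 1. For the upper bound, track $\mathsf g(x_t,y_0)$. At each query, estimate $\mathsf g(x,y)-\mathsf g(x_t,y_0)$ from samples of variance $O(D^2)$. This costs $\tilde O(\kappa^3)$ per query and $\tilde O(\kappa^4T)$ in total. ∎

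**Corollary 1(b).** For $K=1$ the hard inner map does not depend on $x$, and $M\ge n^{-O(1)}\kappa\sigma^2/\epsilon^2$. This gives the lower bound. One estimate of the mean to accuracy $\delta$, followed by Theorem 3(a), gives the matching upper bound.

With unlimited outer calls, estimate the mean only to accuracy $\epsilon/8$. Section B.1 shows that $F$ has an $(\epsilon/2)$-stationary pair. Enumerating a countable dense subset of $\mathcal X\times\mathcal Y$ therefore finds a $(3\epsilon/4)$-stationary pair of the estimated objective. That pair is $\epsilon$-stationary for $F$. ∎

### B.3 Proof of Theorem 4

Apply the dyadic tracker to $\nabla F(x_t,y_0)$, with

$$\delta_j=\frac{c\,\epsilon}{J+1}\min\Big\{1,\frac{2^j}\kappa\Big\}.$$

By (10), the cost is $\tilde O(S+\kappa^2T)$. The tracking error $\varepsilon_t=(\varepsilon_t^x,\varepsilon_t^y)$ has norm at most $c\epsilon$. Each estimate enters the tracked sum once and leaves it once, so

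$$\sum_{t<T}\|\varepsilon_{t+1}-\varepsilon_t\|\le2\delta_J+2\sum_j\frac T{2^j}\delta_j\le2c\epsilon+\frac{2cT\epsilon}\kappa.\tag{11}$$

At step $t$, run Algorithm 1 on

$$H_t(x,y)=F(x,y)+\langle\varepsilon_t,(x-x_t,\,y-y_0)\rangle.$$

This function is $1$-smooth and concave in $y$. Its gradient is the tracked vector plus $\nabla F(x,y)-\nabla F(x_t,y_0)$. We can estimate this difference to accuracy $\delta$ with $\tilde O(\kappa^3)$ calls. If the algorithm stops, its output is $(\epsilon/2+c\epsilon)$-stationary for $F$.

Let $V_t$ be the function $V_H$ for $H=F+\langle\varepsilon_t^y,y-y_0\rangle$. The linear term in $x$ changes the subproblem values at $x_t$ and $x_{t+1}$ by at most $c\epsilon r$ and $2c\epsilon r$, respectively. By Lemma 4, every step that does not stop satisfies

$$V_{t+1}(x_{t+1})\le V_t(x_t)-\frac{r^2}3+3c\epsilon r+D\|\varepsilon_{t+1}-\varepsilon_t\|.$$

Sum over $t$ and use (11) together with $D/\kappa=\epsilon$. For small $c$, the algorithm stops within $T=O(\Delta/\epsilon^2)$ steps. The total cost is $\tilde O(S+\kappa^4T)$. ∎

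### B.4 Proof of Theorem 5

In this proof, $O(\cdot)$ does not hide powers of $c$ until the final count. The function

$$\phi(x,z)=\max_{y\in\mathcal Y}\Big\{f(x,z,y)-\frac\mu2\|y-y_0\|^2\Big\}$$

is $5\kappa$-smooth and $1$-Lipschitz in $z$. Let $\eta=1/(24\kappa)$, and use epochs of $q=\lceil\sigma/(c\eta\epsilon)\rceil$ steps.

Maintain an estimate $(z_t,J_t)$ of $\mathsf g(x_t)$, with error $\varepsilon_t$. At the start of each epoch, set it to the mean of $\lceil\sigma^2/(c\epsilon)^2\rceil$ fresh samples. At each step:

1. Use exact outer gradients to compute $y_t$ within $c\epsilon$ of the maximizer defining $\phi(x_t,z_t)$.
2. Set $x_{t+1}=\mathcal P_{\mathcal X}\big(x_t-\eta(\nabla_xf+J_t^\top\nabla_zf)(x_t,z_t,y_t)\big)$.
3. Add to the estimate the mean of $B$ fresh copies of $\mathsf g(x_{t+1};\xi)-\mathsf g(x_t;\xi)$.

Write $s_t=x_{t+1}-x_t$. Within an epoch, the increment of $z_t$ has conditional mean within $\|s_t\|^2/2$ of $\nabla g(x_t)s_t$. Its conditional second moment is at most $\|s_t\|^2$. Smoothness of $\phi$ and the projection inequality give

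$$\begin{aligned}\mathbb E_t\phi(x_{t+1},z_{t+1})-\phi(x_t,z_t)&\le-\Big(\frac1\eta-6\kappa\Big)\|s_t\|^2+(\|\varepsilon_t\|+2c\epsilon)\|s_t\|\\&\le-\frac{\|s_t\|^2}{2\eta}+\eta(\|\varepsilon_t\|+2c\epsilon)^2.\end{aligned}$$

Let $U$ be the sum of $\mathbb E\|s_t\|^2$ over an epoch. Within the epoch the error is a martingale, so

$$\mathbb E\|\varepsilon_t\|^2\le c^2\epsilon^2+U/B.\tag{12}$$

The refresh at the end of the epoch raises $\phi$ by at most the sum of the norms of the old and new errors. Since $\sigma\ge1$, each of these satisfies

$$\|\varepsilon\|\le\eta q\|\varepsilon\|^2+\frac1{\eta q}\le\eta q\big(\|\varepsilon\|^2+c^2\epsilon^2\big).$$

The expected decrease of $\phi$ over an epoch is thus at least

$$\frac U{2\eta}-O\big(\eta q(c^2\epsilon^2+U/B)\big).$$

Choose $B=\lceil C_3\eta^2q\rceil$ for a large constant $C_3$. The decrease is then at least $U/(4\eta)-O(\eta qc^2\epsilon^2)$.

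Run $\lceil\Delta/(\eta qc^2\epsilon^2)\rceil$ epochs. The total expected decrease is at most $\Delta+\epsilon D+2c\epsilon$. For a uniformly random step $t$, this bound and (12) give

$$\mathbb E\|s_t/\eta\|^2+\mathbb E\|\varepsilon_t\|^2=O(c^2\epsilon^2).$$

The norm of a gradient mapping does not increase with the stepsize. Hence

$$\|\mathcal G(x_t,y_t)\|\le\|s_t/\eta\|+\mu D+O(\|\varepsilon_t\|+c\epsilon).$$

For small $c$, the right side has expectation at most $\epsilon/3$. Markov's inequality gives success probability at least $2/3$.

There are $O(1+\Delta/(\sigma\epsilon))$ epochs, and each uses $O(\sigma^2/\epsilon^2)$ inner calls. The total is $O(S)$. ∎
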